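# Adaptive Lower Bounds for Distribution-Free Fourier Sparsity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f:\mathbb F_2^n\to\mathbb R$ is $s$-Fourier-sparse if at most $s$ of its Fourier coefficients are nonzero. Ghosh and Roy recently showed that this property can be tested under an unknown input distribution with $\widetilde O(s^4/(\delta^4\varepsilon^8))$ queries. Here a function is far from sparse if every sparse function misses it by more than $\varepsilon$ on more than a $\delta$ fraction of the distribution. The known lower bound, $\Omega(s)$, is inherited from the uniform distribution, and does not show that an unknown distribution makes testing harder.

We prove that it does. Suppose that $\delta$ is below a fixed constant, $s$ is at least polylogarithmic in $1/(\varepsilon\delta)$, and $n$ is large compared with the parameters and the number of samples. Then every tester, even an adaptive one, needs $\widetilde\Omega(s^{1/3}/\delta)$ queries. This holds already for Boolean functions, for which $\mathrm{poly}(s)+O(1/\delta)$ queries suffice under the uniform distribution. For testers that tolerate arbitrary unbiased oracle noise of variance at most one, we prove the larger bound $\widetilde\Omega(s/(\delta\varepsilon^2))$. We give a tester that matches it up to logarithmic factors when $\delta\le 1/s$. Both lower bounds follow from a direct-sum lemma whose proof uses the Kahn–Kalai theorem.

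## 1 Introduction

Many learning algorithms assume that their target has few nonzero Fourier coefficients. A property tester checks this assumption with a number of queries that does not depend on the dimension. For Boolean functions in Hamming distance, the first such tester is due to Gopalan et al. [2011], and the problem was revisited by Ghosh et al. [2026]. For real-valued functions in Euclidean distance, Yaroslavtsev and Zhou [2020] and Ghosh and Roy [2025] determined the dependence on the sparsity $s$ to be nearly linear. All of these works measure distance under the uniform distribution.

In the distribution-free model [Goldreich et al., 1998, Halevy and Kushilevitz, 2007], distance is measured under an unknown distribution from which the tester draws samples. Ghosh and Roy [2026] gave the first Fourier sparsity tester in this model. It draws $\widetilde O(1/\delta)$ samples and compares the value of the function at each one with a self-corrected value, using $\widetilde O(s^4/(\delta^4\varepsilon^8))$ queries in all. They also observed that the $\Omega(s)$ lower bound for the uniform distribution carries over.

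Self-correcting each sample separately makes the cost a *product* of $1/\delta$ and a function of $s$. Under the uniform distribution, such products can often be replaced by sums. Bshouty and Haddad [2026] do this for juntas and several other classes, and Proposition 4 below does it for Fourier sparsity. An adaptive distribution-free tester has its own ways to share work. It can learn much of the structure of the function once, and it can query sums of many samples. We ask whether it can thereby avoid the product, and we show that it cannot.

### 1.1 The Testing Problem

**Input:** Oracle access to $f:\mathbb F_2^n\to\mathbb R$ with $\mathbb E_x[f(x)^2]=1$ for uniform $x$, and unlabeled samples from an unknown distribution $D$. The parameters $\varepsilon,\delta$ lie in $(0,1)$.

**Goal:** Distinguish the following cases with probability at least $2/3$.

- **(YES)** $f$ is $s$-Fourier-sparse.
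- **(NO)** $\Pr_{x\sim D}[|f(x)-g(x)|>\varepsilon]>\delta$ for every $s$-Fourier-sparse $g:\mathbb F_2^n\to\mathbb R$.

**Complexity measure:** The number of queries. The tester may be adaptive and may err in both cases.

This is the problem of Ghosh and Roy [2026], in which the oracle is exact. Their subroutines work by averaging oracle answers, which suggests a second version. A *noisy oracle* answers each query $x$ with an independent draw from a distribution of mean $f(x)$ and variance at most $1$. A tester is *noise-tolerant* if it succeeds with every noisy oracle.

### 1.2 Our Contribution

Below, $C$ is a sufficiently large absolute constant and $\delta_0$ is a sufficiently small one.

**Theorem 1 (Main Theorem).** *Let $\delta\le\delta_0$, $s\ge C\log^3(s/\delta)$ and $n\ge C\log(s/\delta)$. Every tester with an exact oracle that draws at most $n/2$ samples makes*
$$\Omega\!\left(\frac{s^{1/3}}{\delta\log^3(s/\delta)}\right)$$
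*queries. This holds for every $\varepsilon\in(0,1)$, even if $f$ is promised to be $\{\pm1\}$-valued.*

Since $n$ can be arbitrarily large, the theorem covers every tester whose sample size is independent of the dimension. For noise-tolerant testers we obtain nearly matching bounds in all three parameters. Write $\Lambda=\log(2s/(\varepsilon\delta))$.

**Theorem 2.** *Let $\delta\le\delta_0$, $s\ge C\Lambda^2$ and $n\ge C\sqrt s\log s$. Every noise-tolerant tester that draws at most $n/2$ samples makes $\Omega\big(s/(\delta\varepsilon^2\Lambda^4)\big)$ queries.*

**Theorem 3.** *For all $s,\varepsilon,\delta$, there is a noise-tolerant tester that draws $O(1/\delta)$ samples and makes $O\big((s^2+s/\delta)\Lambda/\varepsilon^2\big)$ queries in two rounds.*

Thus, when $\delta\le1/s$ and the conditions of Theorem 2 hold, noise-tolerant testing has query complexity $\widetilde\Theta(s/(\delta\varepsilon^2))$. Theorem 3 also improves the query bound of Ghosh and Roy [2026] for exact oracles, at the price of a second round.

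**Proposition 4.** *If $D$ is known to be uniform, $f$ is $\{\pm1\}$-valued and the oracle is exact, then $\mathrm{poly}(s)+O(1/\delta)$ queries suffice.*

When $1/\delta$ is a large enough fixed power of $s$, an unknown distribution therefore raises the query complexity by a factor of at least $\widetilde\Omega(s^{1/3})$. We do not know whether the exponent $1/3$ is optimal.

### 1.3 Organization

Section 2 collects the background, and Section 3 sketches the argument. Section 4 proves the lower bounds, and Section 5 gives the tester. The appendix contains the proofs of the direct-sum lemma and Proposition 4.

## 2 Background

Logarithms are to base $2$. We write $U$ for the uniform distribution, $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$, and $\widehat f(\alpha)=\mathbb E_{x\sim U}[f(x)\chi_\alpha(x)]$. Composition with an affine map does not increase Fourier sparsity. The indicator of an affine subspace of density $1/k$ has $k$ nonzero Fourier coefficients, one of which is at $0$.

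Let $\mathcal F$ be an increasing family of subsets of $[Q]$. Call it *nontrivial* if it is neither empty nor all of $2^{[Q]}$. Its threshold $p_c(\mathcal F)$ is the $p$ for which a $p$-random subset of $[Q]$ lies in $\mathcal F$ with probability $1/2$. We use the following form of the Kahn–Kalai theorem.

**Theorem 5** (Park and Pham [2024], Theorem 1.1)**.** *There is an absolute constant $K$ with the following property. For every nontrivial increasing $\mathcal F\subseteq2^{[Q]}$, there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*
$$\sum_{A\in\mathcal G}\left(\frac{p_c(\mathcal F)}{K\log 2Q}\right)^{|A|}\le\frac12 .$$

## 3 Proof Sketch

Consider the function that takes a field element $a\in\mathbb F_k$ and a low-degree polynomial $p$, and reports whether $p(a)=0$. It has Fourier sparsity at most $k^3$. Let $S$ be the set of pairs with $p(a)=0$. Then $S$ has density $1/k$, and it meets each of its nontrivial translates in only an $\widetilde O(1/k)$ fraction of its points.

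We compose this function with a secret linear map, and call the image of a point its *key*. In a NO instance, we delete a tiny random subset of $S$, and let $D$ place mass $\Theta(\delta)$ on the deleted keys. Such a sample looks like an ordinary point outside $S$. Any fixed translate of it lands in the remaining part of $S$ with probability only $\widetilde O(1/k)$. So examining one sample should take about $k$ queries, and the tester must examine about $1/\delta$ samples.

The difficulty is that one query can involve all the samples at once. We handle this in three steps.

1. A switching argument shows that the tester notices a change in one key only if that sample lies in the span of certain "sensitive" queries.
2. We refine the transcript until the keys are well spread outside a small subspace. For this we adapt the density-restoring partition of Göös et al. [2017].
3. Theorem 5 compares the sensitive queries with an independent random subset of the queries. Such a subset is small, so it spans few samples.

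Density and spread have been combined before in lifting theorems [Lovett et al., 2022]. For noisy oracles, the noise can also hide small function values. This permits a more economical function and raises the bound from $s^{1/3}$ to $s$.

## 4 The Lower Bounds

We first state the direct-sum lemma and a general reduction, and then derive the two theorems.

**The hidden-sum game.** Fix $V=\mathbb F_2^d$, a set $S\subseteq V$ and $\rho\in(0,1]$. There are hidden keys $u_1,\dots,u_m\in V$. For $J\in\mathbb F_2^m$, write $u_J=\sum_iJ_iu_i$. A query is a pair $(y,J)\in V\times\mathbb F_2^m$, and we call $y$ its offset. The oracle tosses a visible coin with heads probability $\rho$. It *reveals* $v=y+u_J$ if the coin is heads or $v\in S$, and otherwise answers $\bot$.

A distribution $\pi$ on $V$ *avoids* $S$ if $\pi(S+y)\le\rho$ for all $y\in V$. Averaging over $y$ shows that in this case $|S|\le\rho|V|$.

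**Lemma 1 (Direct sum).** *Suppose that $\pi$ avoids $S$, and fix an adaptive algorithm that makes $Q\ge1$ queries. Let $P_0$ be the law of its transcript when the keys are independent and uniform. Let $P_i$ be the law when $u_i$ is drawn from $\pi$ instead. Then, for an absolute constant $C_1$,*
$$\sum_{i=1}^m d_{\rm TV}(P_0,P_i)\le\Gamma:=C_1\big(1+\rho Q\log^2 2Q\big).$$

The proof is in the appendix. The bound does not depend on $m$ or $d$, and it extends to many planted keys.

**Lemma 2.** *In the setting of Lemma 1, let $a(\theta)$ be the acceptance probability when the keys are drawn independently from $(1-\theta)U+\theta\pi$. If $\theta\le1/2$, then $|a(\theta)-a(0)|\le2\theta\Gamma$.*

*Proof.* Let $\phi(I)$ be the acceptance probability when the keys in $I$ come from $\pi$ and the others are uniform. For a $\theta$-random set $I$, we have $a(\theta)=\mathbb E\,\phi(I)$, and differentiation gives
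$$(1-\theta)\,a'(\theta)=\mathbb E\sum_{i\notin I}\big(\phi(I\cup\{i\})-\phi(I)\big).$$
Condition on $I$ and its keys, and absorb those keys into the offsets. Lemma 1, applied to the remaining keys, bounds the absolute value of the sum by $\Gamma$. Hence $|a'|\le2\Gamma$ on $[0,1/2]$. ∎

**Definition 6 (Gadget).** A *gadget* with parameters $\rho,\eta\in(0,1]$ consists of an $s$-sparse function $G:V\to\mathbb R$ with $\mathbb E\,G^2=1$, a real number $b$, a set $S\subseteq V$, a distribution $\nu$ on $V$, and a set $B(t)\ni t$ for each $t\in\operatorname{supp}\nu$. They must satisfy:

- **(G1)** $G(t)>b+2\varepsilon$ for all $t\in\operatorname{supp}\nu$.
- **(G2)** $\Pr_{t\sim\nu}[v\in B(t)]\le\eta$ for all $v\in V$.
- **(G3)** $\Pr_{t\sim\nu}[t+y\in S\setminus B(t)]\le\rho/2$ for all $y\in V$.
- **(G4)** $|G-b|\le\sqrt\rho$ outside $S$, and $|G|\ge|b|$ everywhere.

The gadget is *Boolean* if $G$ is $\{\pm1\}$-valued and $b=-1$.

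**Lemma 3 (Reduction).** *Let $N=\lceil C_2d(s+1/\rho)\rceil$ for a large absolute constant $C_2$. Suppose that there is a gadget with $\eta\le1/(1000NQ)$, that $\delta\le\delta_0$, and that $n\ge2d+2\log(100Q/\delta)$. If a noise-tolerant tester makes $Q$ queries and draws at most $n/2$ samples, then*
$$\rho Q\log^22Q=\Omega(1/\delta).$$
*If the gadget is Boolean, the same holds for testers of $\{\pm1\}$-valued functions with exact oracles.*

*Proof.* Draw a list $t_1,\dots,t_N$ independently from $\nu$. Let $\pi$ be its empirical distribution and let $B=\bigcup_jB(t_j)$. Let $F$ equal $b$ on $B$ and $G$ elsewhere, and put $S'=S\setminus B$. With $\theta=8\delta$, define
$$\mu_0=\tfrac12\nu+\tfrac12U,\qquad \mu_1=\tfrac12\nu+\tfrac12\big((1-\theta)U+\theta\pi\big).$$

**Good lists.** Let $\gamma$ be the midpoint of $b$ and $\min_{t\in\operatorname{supp}\nu}G(t)$. For $g:V\to\mathbb R$, put $E_g=\{v:g(v)>\gamma\}$. Call the list *good* if:

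1. $\pi$ avoids $S'$;
2. $\nu(B)\le1/10$;
3. $\pi(E_g)\ge\nu(E_g)-1/6$ for every $s$-sparse $g$.

By (G3), Chernoff's bound and a union bound over $y$, condition 1 fails with probability at most $2^de^{-\rho N/6}$. By (G2), $\mathbb E\,\nu(B)\le N\eta$, so condition 2 fails with probability at most $1/100$.

For condition 3, there are at most $2^{ds}$ choices of Fourier support. For each one, the sets $E_g$ are cut out by halfspaces in $\mathbb R^s$, so the Sauer–Shelah lemma allows at most $(2^d+1)^{s+1}$ of them. By Hoeffding's inequality, condition 3 fails with probability at most $2^{O(sd)}e^{-N/18}$. Thus the list is good with probability at least $49/50$.

**The instances.** Write $\mathbb F_2^n=V\times\mathbb F_2^m$, where $m=n-d\ge n/2+\log(100Q/\delta)$. Choose a uniformly random linear map $L:\mathbb F_2^m\to V$. The *key* of a point $(v,\xi)$ is $v+L\xi$. In the instance $[F,\mu]$, the function $f$ applies $F$ to the key. A sample is $(u+L\xi,\xi)$, where $u\sim\mu$ and $\xi$ is uniform, so its key is $u$. Define $[G,\mu]$ in the same way.

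At a point with function value $z$, the oracle returns $z$ if $|z-b|>\sqrt\rho$. Otherwise it returns $b+(z-b)/\rho$ with probability $\rho$, and $b$ with the remaining probability. Its mean is $z$ and its variance is at most $1$. For a Boolean gadget, $z-b\in\{0,2\}$, so this oracle is exact.

The instance $[G,\mu_0]$ is a YES instance. In a run on it, the queried keys are independent of the list. By (G2), they all miss $B$ except with probability $QN\eta\le1/1000$. We can therefore fix a good list for which the tester accepts $[F,\mu_0]$ with probability at least $2/3-1/1000-1/50$.

**The instance $[F,\mu_1]$ is far.** Let $g$ be $s$-sparse on $V$.

- If $\nu(E_g)\le1/2$, then (G1) gives $|F-g|>\varepsilon$ on $\operatorname{supp}\nu\setminus(E_g\cup B)$. This set has $\mu_1$-mass at least $1/5$.
- Otherwise $\pi(E_g)\ge1/3$, and $|F-g|>\varepsilon$ at every $t_j\in E_g$, because $F(t_j)=b$. These points have $\mu_1$-mass at least $4\delta/3$.

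An $s$-sparse function on $\mathbb F_2^n$ is, for each fixed $\xi$, an $s$-sparse function of the key. Hence it misses $f$ by more than $\varepsilon$ on $D$-mass at least $4\delta/3$.

By (G4) we have $\mathbb E f^2\le1$, with equality for a Boolean gadget. If the inequality is strict, increase $|f|$ at one uniformly random point to restore the normalization. That point has $D$-mass at most $2^{-m}\le\delta/100$, so the result is a NO instance. The tester queries that point with probability at most $Q2^{-n}\le1/100$. It therefore accepts $[F,\mu_1]$ with probability at most $1/3+1/100$.

**Simulation by the game.** Give the tester all its samples $(z_i,\xi_i)$ at the start. Except with probability $1/100$, the $\xi_i$ are linearly independent. Condition on such a sequence and extend it to a basis $\xi_1,\dots,\xi_m$. For each added vector, draw a key $u_i\sim\mu$ and put $z_i=u_i+L\xi_i$.

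The values $L\xi_i$ are independent and uniform. Hence the $z_i$ are independent, uniform, and independent of the keys. The point $(v,\sum_iJ_i\xi_i)$ has key $(v+z_J)+u_J$, so querying it corresponds to the game query $(v+z_J,J)$.

The simulator itself chooses which keys come from $\nu$, draws them, and absorbs them into the offsets. The other keys are uniform under $\mu_0$, and have law $(1-\theta)U+\theta\pi$ under $\mu_1$. Play the game with the set $S'$. If the answer is $\bot$, then the coin is tails and $|F-b|\le\sqrt\rho$ at the queried key, so the simulator returns $b$. If the key is revealed, the simulator computes the oracle's answer from the key and the coin.

By Lemma 2, the acceptance probabilities of $[F,\mu_0]$ and $[F,\mu_1]$ differ by at most $16\delta\Gamma+1/100$. Comparing with the two bounds above gives $16\delta\Gamma>1/4$. For small enough $\delta_0$, this implies the lemma. ∎

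### 4.1 Proof of Theorem 1

We may assume that $Q\le s/\delta$. Let $k$ be the largest power of two with $k^3\le s$. Let $r=\lceil C_3\log(s/\delta)/\log k\rceil\ge2$, where $C_3$ is a large constant. The assumption on $s$ gives $2r\le k$. Define
$$V=\mathbb F_k\times\{p\in\mathbb F_k[X]:\deg p<r\},\qquad S=\{(a,p):p(a)=0\},\qquad G=2\cdot\mathbf 1_S-1 .$$
For each value of $a$, the corresponding part of $S$ is an affine $\mathbb F_2$-subspace of density $1/k^2$. Hence $G$ has at most $k^3\le s$ nonzero Fourier coefficients.

Let $b=-1$, let $\nu$ be uniform on $S$, and let $B(t)=\{t\}$. Conditions (G1) and (G4) are immediate, and (G2) holds with $\eta=1/|S|=k^{-r}$. For (G3), let $t=(a,p)\sim\nu$ and $y=(a',p')$. Then $t+y\in S$ exactly when $p(a+a')=p'(a+a')$.

- If $a'\ne0$, then $p(a+a')$ is uniform given $a$ and $p(a)=0$. The probability is $1/k$.
- If $a'=0$ and $p'\neq0$, then the uniform element $a$ must be a root of $p'$. The probability is at most $(r-1)/k$.
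- If $y=0$, then $t+y\in B(t)$.

So we have a Boolean gadget with $\rho=2r/k$. Here $d=O(\log(s/\delta))$ and $N=O(sd)$. For large $C_3$, we have $1/\eta\ge(s/\delta)^{C_3}\ge1000NQ$. Lemma 3 now gives
$$Q=\Omega\!\left(\frac{k}{r\,\delta\log^2(s/\delta)}\right)=\Omega\!\left(\frac{s^{1/3}}{\delta\log^3(s/\delta)}\right).\qquad∎$$

### 4.2 Proof of Theorem 2

We may assume that $Q\le s/(\delta\varepsilon^2)$. Let $k$ be the largest power of two with $k^2\le s$, and let $h=\lceil C_4\Lambda\rceil$ for a large constant $C_4$. The assumption on $s$ gives $k\ge54h$. Take $V=\mathbb F_k^{\,k}$, and let $Z(v)$ be the number of zero coordinates of $v$. Define
$$G=b+\frac{6\varepsilon}{k}Z .$$
Since $\mathbb EZ^2\le2$, we can choose $b\in(0,1)$ with $\mathbb E\,G^2=1$. The sparsity of $G$ is at most $1+k(k-1)\le s$.

Let $\nu$ be uniform on $\{t:Z(t)=k/2\}$, and set
$$S=\{v:Z(v)>9h\},\qquad B(t)=\{v: v_j=t_j\ne0\text{ for at least }h\text{ indices }j\},$$
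$$\rho=(54\varepsilon h/k)^2,\qquad \eta=2^{1-h}.$$
Then $t\in B(t)$, and (G1) and (G4) hold. For (G2), condition on the support of $t$. The probability that $v\in B(t)$ is at most $\binom{k/2}{h}(k-1)^{-h}\le1/h!\le\eta$. For (G3), consider two cases.

*Case 1: $Z(y)\le8h$.* If $t+y\in S$, then $t_j=y_j\ne0$ for more than $h$ indices. Thus $y\in B(t)$, which has probability at most $\eta$.

*Case 2: $Z(y)>8h$.* The vectors $t+y$ and $t$ agree wherever $y_j=0$. The number of these indices with $t_j\neq0$ is hypergeometric with mean $Z(y)/2$. By Hoeffding's inequality for sampling without replacement, it is below $h$ with probability at most $e^{-9h/4}\le\eta$. Otherwise $t+y\in B(t)$.

The quantities $1/\rho$, $N$ and $Q$ are all $2^{O(\Lambda)}$. So for large $C_4$, we have $\eta\le\rho/2$ and $\eta\le1/(1000NQ)$. The condition on $n$ in Lemma 3 holds because $d=k\log k$ and $\Lambda\le\sqrt s$. The lemma gives
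$$Q=\Omega\!\left(\frac1{\delta\rho\Lambda^2}\right)=\Omega\!\left(\frac{s}{\delta\varepsilon^2\Lambda^4}\right).\qquad∎$$

## 5 The Algorithm

Like the testers of Gopalan et al. [2011] and Ghosh and Roy [2026], ours hashes the spectrum using a random subspace. It then evaluates the whole sparse hypothesis at a sample by one importance-sampled average, without recovering the individual characters.

Put $\zeta=(\varepsilon\delta/(C_5s))^2$ for a large constant $C_5$. Let $\ell=\lceil20\log(1/\zeta)\rceil$ and $\sigma=\varepsilon/(40s)$. Every estimate below is a median of means.

> **Algorithm 1: NOISE-TOLERANT FOURIER SPARSITY TESTER**
>
> 1. Choose a uniformly random $M\in\mathbb F_2^{n\times\ell}$. Write $f_x(z)=f(x+Mz)$.
> 2. Query $f_0$ at $O(\ell/\sigma^2)$ uniform points, and estimate all its Fourier coefficients to within $\sigma$. Let $T$ index the $s$ estimates of largest magnitude. Put $\Phi=\sum_{\beta\in T}\chi_\beta$.
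> 3. Draw $\lceil5/\delta\rceil$ samples from $D$. For each sample $x$:
>    - (a) Estimate $f(x)$ to within $\varepsilon/10$ by repeated queries.
>    - (b) Estimate $\sum_{\beta\in T}\widehat{f_x}(\beta)$ to within $\varepsilon/10$ from $O(s\varepsilon^{-2}\log(2/\delta))$ copies of $sY/\Phi(z)$. Here $z$ is drawn with probability $\Phi(z)^2/(s2^\ell)$, and $Y$ is the oracle's answer at $x+Mz$.
> 4. Return REJECT if the two estimates differ by more than $\varepsilon/2$ for some sample. Otherwise return ACCEPT.

### 5.1 Proof of Theorem 3

Steps 2 and 3 form two rounds, and together they make $O((s^2+s/\delta)\Lambda/\varepsilon^2)$ queries.

**Truncation.** Let $f'=f\cdot\mathbf 1[|f|\le1/\zeta]$. We have $\Pr_U[f\ne f']\le\zeta^2$. In Steps 2 and 3(b), each $z$ is drawn with probability at most $s2^{-\ell}$, whatever $T$ is. Averaging over $M$, each such query hits a point with $f\neq f'$ with probability at most $s(\zeta^2+2^{-\ell})$. Except with probability $1/100$, these steps therefore behave as if their oracle were for $f'$. We analyze them with that oracle.

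**Hashing.** Let $A=\{\alpha:|\widehat{f'}(\alpha)|>\zeta^3\}$, so that $|A|\le\zeta^{-6}$. The map $M^\top$ is injective on $A$ except with probability $\zeta^8$. Put $e=f'-\sum_{\alpha\in A}\widehat{f'}(\alpha)\chi_\alpha$. Then $\|e\|_\infty\le2\zeta^{-3}$ and $\sum_\alpha\widehat e(\alpha)^4\le\zeta^6$.

For a fixed $x$,
$$\sum_\beta\widehat{e_x}(\beta)^4=\mathbb E_{z_1,z_2,z_3}\big[e_x(z_1)e_x(z_2)e_x(z_3)e_x(z_1+z_2+z_3)\big].$$
When $z_1,z_2,z_3$ are linearly independent, the expectation of the product over $M$ is $\sum_\alpha\widehat e(\alpha)^4$. They are dependent with probability at most $7\cdot2^{-\ell}$. So the left side has expectation at most $\zeta^6+112\zeta^8\le2\zeta^6$, and $\max_\beta|\widehat{e_x}(\beta)|\le\zeta$ except with probability $2\zeta^2$.

The points $x+Mz$ with $z\ne0$ are uniform and pairwise independent, and $|f'|\le1/\zeta$. By Chebyshev's inequality, $\mathbb E_zf'_x(z)^2\le2$ except with probability $\zeta^2$. With probability $99/100$, injectivity holds and both bounds hold for $x=0$ and for every sample.

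**Estimation.** Under these events, the variables averaged in Step 2 have second moment at most $3$. Those in Step 3(b) have mean $\sum_{\beta\in T}\widehat{f'_x}(\beta)$ and second moment at most $s\,\mathbb E_z[f'_x(z)^2+1]\le3s$. Hence all estimates have their stated accuracy with probability $99/100$. The function
$$g=\sum_{\alpha\in A:\ M^\top\alpha\in T}\widehat{f'}(\alpha)\chi_\alpha$$
is $s$-sparse and is determined before the samples are drawn. The estimate in Step 3(b) is within $\varepsilon/10+s\zeta\le\varepsilon/5$ of $g(x)$.

**Completeness.** If $f$ is $s$-sparse, then $|f|\le\sqrt s$, so $f'=f$ and $|A|\le s$. Suppose that $\alpha\in A$ and $M^\top\alpha\notin T$. Then $T$ contains an index outside $M^\top A$, whose estimate has magnitude at most $\sigma+\zeta$. Therefore $|\widehat f(\alpha)|\le2\sigma+2\zeta$. Coefficients outside $A$ obey the same bound. Thus $\|f-g\|_\infty\le s(2\sigma+2\zeta)\le\varepsilon/10$, and the two estimates differ by at most $2\varepsilon/5$ at every sample.

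**Soundness.** In the NO case, some sample has $|f(x)-g(x)|>\varepsilon$, except with probability $e^{-5}$. Its two estimates differ by more than $7\varepsilon/10$, so the tester rejects.

In both cases, the total failure probability is below $1/3$. ∎

## 6 Conclusion

In the range of Theorem 1, distribution-free testing of Fourier sparsity costs a polynomial in $s$ times $1/\delta$, and adaptivity cannot turn this product into a sum. Two gaps remain.

**Exact oracles.** For constant $\varepsilon$ and polynomially small $\delta\le1/s$, Theorems 1 and 3 place the complexity between $\widetilde\Omega(s^{1/3}/\delta)$ and $\widetilde O(s/\delta)$. We have not determined the exponent.

**Noisy oracles.** Our bounds do not match when $\delta$ is much larger than $1/s$. Theorem 2 also uses a particular noise distribution, so it does not give a lower bound for testers designed only for Gaussian noise.

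## Appendix

### Proof of Lemma 1

Fix the algorithm's randomness and the set $H\subseteq[Q]$ of steps whose coin is heads. We average over both at the end, using the convexity of total variation distance and $\mathbb E|H|=\rho Q$.

**Notation.** Unless stated otherwise, $u$ is uniform in $V^m$. A transcript $\tau$ determines the queries $(y_j,J_j)$ for $j\in[Q]$. Let $E_\tau$ be the set of key vectors that produce $\tau$, and write $v_j=y_j+u_{J_j}$. Let $W_\tau$ be the span of the $J_j$ over the revealed steps. The transcript determines $u_J$ for all $J\in W_\tau$.

Let $e_i$ be the $i$th unit vector of $\mathbb F_2^m$. For $u\in E_\tau$ and $t\in V$, define the set of *sensitive* steps
$$R_i(u,t)=\{j:\ v_j+u_i+t\in S\}.$$
Call $i$ *exposed* if $e_i\in W_\tau+\operatorname{span}\{J_j:j\in R_i(u,t)\}$.

**Claim 1 (Switching).** $d_{\rm TV}(P_0,P_i)\le\Pr_{u,\ t\sim\pi}[\,i\text{ is exposed}\,]$.

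*Proof.* Fix $\tau$, $t$ and $w\in V$. Consider $u\in E_\tau$ for which $u_i=t+w$ and $i$ is not exposed. Its sensitive set is $R=\{j:v_j+w\in S\}$. Choose a linear form $\psi$, depending only on $\tau$ and $R$, that has $\psi(e_i)=1$ and vanishes on $W_\tau$ and on $J_j$ for all $j\in R$. Define $u'$ by $u'_J=u_J+\psi(J)w$. Then $u'_i=t$ and $v'_j=v_j+\psi(J_j)w$.

If $\psi(J_j)=0$, the queried point is unchanged. If $\psi(J_j)=1$, then step $j$ is neither revealed nor sensitive. In that case its coin is tails, and neither $v_j$ nor $v_j+w$ lies in $S$, so the answer is still $\bot$. Hence $u'\in E_\tau$.

The same two cases show that $\{j:v'_j+w\in S\}=R$. So $u'$ determines $R$, then $\psi$, and then $u$. The map $u\mapsto u'$ is therefore injective. Summing over the $|V|$ choices of $w$ gives, for each $t$,
$$\Pr_u[\tau\text{ occurs and }i\text{ is not exposed}]\le|V|\cdot\Pr_u[\tau\text{ occurs and }u_i=t]=\Pr_u[\tau\mid u_i=t].$$
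After averaging over $t\sim\pi$, the right side is $P_i(\tau)$. Thus $P_0(\tau)-P_i(\tau)\le\Pr[\tau\text{ occurs and }i\text{ is exposed}]$. Summing over the $\tau$ with $P_0(\tau)>P_i(\tau)$ proves the claim. ∎

**Claim 2 (Dense cells).** *Each $E_\tau$ can be partitioned into cells $E$, each equipped with a subspace $W_E\supseteq W_\tau$, so that:*

1. *$u_J$ is constant on $E$ for every $J\in W_E$.*
2. *If $k$ vectors $J$ are linearly independent modulo $W_E$, then for $u$ uniform in $E$, each joint value of the corresponding $u_J$ has probability at most $(2/|V|)^k$.*
3. *The cell containing a uniform $u\in V^m$ satisfies $\mathbb E\dim W_E=O\big(1+(|H|+\rho Q)\log2Q\big)$.*

*Proof.* Call a revealed step *new* if its $J_j$ is outside the span of the earlier revealed ones. There are $N_\tau=\dim W_\tau$ new steps.

We first bound $\mathbb EN_\tau$. Fix steps $j_1<\dots<j_l$ outside $H$, and consider a modified oracle. It always reveals $v_j$ at these steps and at the steps in $H$. At any other step, it answers correctly if $J_j$ is in the span of the earlier revealed vectors, and answers $\bot$ otherwise. If $j_1,\dots,j_l$ are the first $l$ new steps outside $H$ in the real run, then the two runs agree through step $j_l$.

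In the modified run, the history imposes only linear equations on $u$, along the revealed span. Whenever $J_j$ is outside that span, $v_j$ is uniform given the history, and it lies in $S$ with probability at most $\rho$. The specified event therefore has probability at most $\rho^l$. A union bound gives $\Pr[N_\tau\ge|H|+l]\le(\rho Q)^l/l!$, and so
$$\mathbb EN_\tau\le|H|+\sum_{l\ge1}\min\{1,(\rho Q)^l/l!\}\le|H|+7\rho Q .$$

Next, put $\Delta_\tau=\log(|V|^{m-N_\tau}/|E_\tau|)$. A transcript is determined by the positions of its new steps and the points revealed there. Hence
$$\mathbb E\big[2^{\Delta_\tau}(2Q)^{-N_\tau}\big]=\sum_\tau(2Q|V|)^{-N_\tau}\le\sum_{l=0}^Q\binom Ql(2Q)^{-l}<2 .$$
By Jensen's inequality, $\mathbb E\Delta_\tau\le1+\mathbb EN_\tau\cdot\log2Q$.

Now partition $E_\tau$ greedily. Let $E'$ be the part that remains. Choose $W\supseteq W_\tau$ of the largest possible dimension $N_\tau+k$ such that at least a $(2/|V|)^k$ fraction of $E'$ agrees on the values $(u_J)_{J\in W}$. The choice $k=0$ is always available. Remove these key vectors as a cell $E$, with $W_E=W$.

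Property 1 is immediate, and property 2 follows from maximality. Moreover, $(2/|V|)^k|E'|\le|V|^{m-N_\tau-k}$, so
$$k\le\Delta_\tau+\log(|E_\tau|/|E'|).$$
For uniform $u\in E_\tau$, the average of the last term is a lower Riemann sum for $\int_0^1\log(1/x)\,dx<2$. Thus $\mathbb E\dim W_E\le\mathbb EN_\tau+\mathbb E\Delta_\tau+2$, which gives property 3. ∎

From now on, fix a cell $E$. Draw $u$ uniformly from $E$ and, independently, draw $t\sim\pi$. Write $R_i=R_i(u,t)$.

**Claim 3 (Spread).** *If $A\subseteq[Q]$ and the vectors $(J_j)_{j\in A}$ are linearly independent modulo $W_E$, then $\Pr[A\subseteq R_i]\le(2\rho)^{|A|}$.*

*Proof.* We have $j\in R_i$ exactly when the point $x_j=y_j+t+u_{J_j+e_i}$ lies in $S$.

*Case 1: the vectors $J_j+e_i$, for $j\in A$, are independent modulo $W_E$.* For each fixed $t$, Claim 2 bounds the probability by $(2|S|/|V|)^{|A|}\le(2\rho)^{|A|}$.

*Case 2: $\sum_{j\in A'}(J_j+e_i)\in W_E$ for some nonempty $A'\subseteq A$.* The size of $A'$ is odd, since the $J_j$ are independent. The set $A'$ is also unique, since the symmetric difference of two such sets would be one of even size. Fix $j_0\in A'$. By uniqueness, the vectors $J_j+e_i$ for $j\in A\setminus\{j_0\}$ are independent modulo $W_E$.

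Because $|A'|$ is odd, $\sum_{j\in A'}x_j=t+z$ for a vector $z$ that is constant on $E$. Fix values in $S$ for all the $x_j$ with $j\in A\setminus\{j_0\}$. For each $t$, these values have probability at most $(2/|V|)^{|A|-1}$. Once they are fixed, the condition $x_{j_0}\in S$ confines $t$ to a translate of $S$, which has $\pi$-mass at most $\rho$. Summing over the $|S|^{|A|-1}$ choices gives at most $(2\rho)^{|A|-1}\rho$. ∎

We now complete the proof of Lemma 1. Put $k=\dim W_E$, and define the increasing families
$$\mathcal F_i=\big\{A\subseteq[Q]:\ e_i\in W_E+\operatorname{span}\{J_j:j\in A\}\big\}.$$
If $i$ is exposed, then $R_i\in\mathcal F_i$. By counting dimensions, each set $A$ belongs to at most $k+|A|$ of these families. In particular, at most $k$ of the families contain the empty set, and at most $k+Q$ are nonempty.

Suppose that $\mathcal F_i$ is nontrivial. Take $\mathcal G$ from Theorem 5, and put $q=p_c(\mathcal F_i)/(K\log2Q)$. We may discard the members of $\mathcal G$ that are not contained in a minimal member of $\mathcal F_i$. Every remaining member is nonempty and indexes vectors that are independent modulo $W_E$. If $2\rho\le q$, then Claim 3 gives
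$$\Pr[R_i\in\mathcal F_i]\le\sum_{A\in\mathcal G}(2\rho)^{|A|}\le\frac{2\rho}q\sum_{A\in\mathcal G}q^{|A|}\le\frac{2K\rho\log2Q}{p_c(\mathcal F_i)} .$$
If $2\rho>q$, the final bound exceeds $1$ and holds trivially.

List the thresholds of the nontrivial families as $p_1\le p_2\le\cdots$. A $p_l$-random subset of $[Q]$ belongs, in expectation, to at least $l/2$ of the families. Therefore $l/2\le k+p_lQ$, which gives $p_l\ge l/(4Q)$ for $l>4k$. It follows that
$$\sum_i\Pr[R_i\in\mathcal F_i]\le5k+\sum_{4k<l\le k+Q}\frac{8K\rho Q\log2Q}{l}=5k+O(\rho Q\log^22Q),$$
where we used that the last sum has at most $Q$ terms. Average over the cells using Claim 2, apply Claim 1, and finally average over $H$ and the algorithm's randomness. This proves the lemma. ∎

### Proof of Proposition 4

Gopalan et al. [2011] give a $\mathrm{poly}(s,1/\delta')$-query tester that distinguishes $s$-sparse Boolean functions from Boolean functions at Hamming distance more than $\delta'$ from all of them. Run it with $\delta'=1/(100s)$ and error probability $1/10$, and reject if it rejects.

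Next, following Bshouty and Haddad [2026], we use pairwise independent points. Choose $\ell$ with $20/\delta\le2^\ell<40/\delta$, and choose $x\in\mathbb F_2^n$ and $M\in\mathbb F_2^{n\times\ell}$ uniformly. Query all values of $z\mapsto f(x+Mz)$, and accept if this function is $s$-sparse. An $s$-sparse $f$ always passes this second test.

In the NO case, if the first test is not guaranteed to reject, then $f=g+e$, where $g$ is $s$-sparse and Boolean, and $e$ is nonzero on a fraction $\lambda\in(\delta,1/(100s)]$ of the points. By Chebyshev's inequality, with probability at least $19/20$, the function $z\mapsto e(x+Mz)$ is nonzero and is supported on less than a $2\lambda$ fraction of $\mathbb F_2^\ell$.

By the uncertainty principle, a nonzero function supported on a fraction $\lambda'$ of its domain has at least $1/\lambda'$ nonzero Fourier coefficients. So the restriction of $e$ has more than $50s$ of them, while the restriction of $g$ has at most $s$. The restriction of $f$ is therefore not $s$-sparse, and the tester rejects. ∎
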